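# The Accuracy of Bootstrap Approximations for Nearest Neighbor Regression Function Estimates

Claude

*Autonomous unpublished manuscript*

Consider the smoothed nearest neighbor estimate of $m(x_0)=\mathbb E(Y\mid X=x_0)$ with bandwidth $a_n$, where $k=na_n\to\infty$. The kernel is symmetric, compactly supported, of bounded variation, and positive and smooth near zero. We study the mean Kolmogorov error of the bootstrap for the stochastic part of this estimate, when $X$ has a continuous distribution, $\mathbb E(Y^4\mid X)$ is bounded and $\operatorname{Var}(Y\mid X)$ is bounded away from zero. If $m$ is Lipschitz on the quantile scale and $na_n^5=O(1)$, Efron's bootstrap with the uniform kernel has an error of exact order $k^{-1/4}$, against $O(k^{-1/2})$ for a normal approximation. Under the same conditions, centering at the bootstrap mean gives $O(k^{-1/2})$ for all our kernels. For kernels whose second $L^1$ modulus of smoothness is of power order, we also find the minimax rate for estimating the sampling distribution when only the local oscillation of $m$ is restricted. The centered bootstrap attains this rate.

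AMS subject classifications: 62G09, 62G08, 62E20, 62C20.

Key words and phrases: nearest neighbor estimates, bootstrap approximation, rate of convergence, bagging, minimax rate.

## 1. Introduction and Main Results

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a planar random vector $(X,Y)$ with distribution function (d.f.) $H$. Write $F$ for the d.f. of $X$, $F^{-1}$ for its quantile function, $F_n$ for its empirical d.f., and $m$ for the regression function. Given a kernel $K$ and a bandwidth $a_n$, put $k:=na_n$. The nearest neighbor estimate of Yang [17] and Stute [14] is

$$m_n(x_0):=k^{-1}\sum_{i=1}^nY_iK[a_n^{-1}(F_n(x_0)-F_n(X_i))].\tag{1.1}$$

Its population counterpart is $\bar m_n(x_0):=a_n^{-1}\mathbb E\{YK[a_n^{-1}(F(x_0)-F(X))]\}$. Let $m_n^*(x_0)$ be (1.1) computed from $n$ pairs drawn with replacement from the data, and let $\mathbb P^*,\mathbb E^*$ refer to this resampling. Suppressing $x_0$, set

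$$G_n(z):=\mathbb P[k^{1/2}(m_n-\bar m_n)\le z],\qquad G_n^*(z):=\mathbb P^*[k^{1/2}(m_n^*-m_n)\le z].$$

Dikta [5] proved that the supremum distance $\|G_n^*-G_n\|$ tends to zero almost surely for almost every $x_0$. His assumptions include a twice continuously differentiable kernel, continuity of $m\circ F^{-1}$, and $na_n^4/\ln n\to\infty$. He suggested that the bootstrap may be more accurate than the normal limit, particularly near the boundary, and compared the two by simulation.

We ask whether this bootstrap is as accurate as an estimate of $G_n$ can be. For kernels such as Epanechnikov's it is, in order of magnitude, even at the boundary and without continuity of $m$. For the uniform kernel it is worse than a normal approximation, even if $Y$ is independent of $X$. The reason is that resampling perturbs the ranks. The bagged estimate $\mathbb E^*m_n^*$ therefore has different weights from $m_n$, and $G_n^*$ is displaced by a weighted sum of the errors. We show that the loss is removed by using

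$$\tilde G_n(z):=\mathbb P^*[k^{1/2}(m_n^*-\mathbb E^*m_n^*)\le z].$$

Throughout we assume:

> $K$ is symmetric, has bounded variation and vanishes outside $[-1,1]$. For some $0<b<1/5$, its restriction to $[0,5b]$ is positive and twice continuously differentiable. (1.2)

We fix $M\ge12$ and denote by $\mathcal H$ the class of all $H$ for which $F$ is continuous and, almost surely,

$$\operatorname{Var}(Y\mid X)\ge1/M,\qquad \mathbb E(Y^4\mid X)\le M.$$

Two characteristics of $K$ enter the results. The first is

$$\omega(t):=\sup_{0<y\le t}\int|K(u+y)-2K(u)+K(u-y)|\,du.$$

The second measures the effect of bagging on the weights. With $\operatorname{Bin}$ denoting a binomial variable, let

$$\bar K_n(z):=\mathbb EK\Big(\frac{1+\operatorname{Bin}(n-1,a_nz)}k\Big),\qquad \gamma_n^2:=\frac1k\sum_{1\le j\le2k}\big(\bar K_n(j/k)-K(j/k)\big)^2.$$

For the normal approximation we use

$$\hat s_n^2:=\min_y\ k^{-1}\sum_{i=1}^n(Y_i-y)^2K^2[a_n^{-1}(F_n(x_0)-F_n(X_i))].$$

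Below, $\mathcal N$ is a standard normal variable independent of everything else, $\Phi_s$ is the d.f. of $s\mathcal N$, and $\Phi:=\Phi_1$. The sign $\asymp$ means that the ratio of the two sides lies between positive constants.

**Theorem 1.** *Let $H\in\mathcal H$, and let $m\circ F^{-1}$ be Lipschitz near $F(x_0)\in[0,1]$. If $k\to\infty$ and $na_n^5=O(1)$, then*

$$\mathbb E\|\tilde G_n-G_n\|=O(k^{-1/2}),\qquad \mathbb E\|\Phi_{\hat s_n}-G_n\|=O(k^{-1/2}),$$

*whereas*

$$\mathbb E\|G_n^*-G_n\|+k^{-1/2}\asymp\gamma_n+k^{-1/2}.$$

**Corollary 1.** *Under the conditions of Theorem 1, let $K=\frac12 1_{[-1,1]}$. Then $\mathbb E\|G_n^*-G_n\|\asymp k^{-1/4}$. If also $u\mapsto\operatorname{Var}(Y\mid F(X)=u)$ is continuous at $F(x_0)$, then in distribution*

$$k^{1/4}\|G_n^*-G_n\|\to\Big(\frac{\sqrt2-1}{2\pi^{3/2}}\Big)^{1/2}|\mathcal N|.$$

The loss persists when the bias is taken into account.

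**Corollary 2.** *Under the conditions of Theorem 1, let $K=\frac12 1_{[-1,1]}$ and $0<F(x_0)<1$. Suppose that $m\circ F^{-1}$ is twice continuously differentiable near $F(x_0)$, with value $m(x_0)$ and nonzero second derivative at that point. Then the d.f. $G_n^0$ of $k^{1/2}(m_n-m(x_0))$ satisfies*

$$\mathbb E\|G_n^*-G_n^0\|\asymp k^{-1/4}+(na_n^5)^{1/2},\qquad \mathbb E\|\tilde G_n-G_n^0\|=O\big(k^{-1/2}+(na_n^5)^{1/2}\big).$$

*The best order of the first error is $n^{-2/11}$. The second is $O(n^{-1/3})$ for $a_n=n^{-1/3}$.*

We now drop the smoothness of $m$. Put $g(z):=m(F^{-1}(F(x_0)+a_nz))$ if $0<F(x_0)+a_nz<1$, and $g(z):=0$ otherwise. Let $\mathcal H_n(\eta)$ consist of those $H\in\mathcal H$ for which the essential oscillation of $g$ is at most $\eta$ on each of $(-4,0)$ and $(0,4)$. A boundary inside one of these intervals thus counts as a jump of $m$ to zero.

**Theorem 2.** *Let $a_n\le1/8$ and $k\ge k_0$. Here $k_0$ and all constants below depend only on $K$ and $M$.*

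(i) *For $\eta\ge0$ and $H\in\mathcal H_n(\eta)$, with $\rho:=k^{-1/2}+\eta k^{1/2}\omega(k^{-1/2})$,*

$$\mathbb E\|\tilde G_n-G_n\|\le C\rho,\qquad c\gamma_n-C\rho\le\mathbb E\|G_n^*-G_n\|\le C(\gamma_n+\rho).$$

(ii) *Suppose that $\omega(t)\asymp t^{1+\alpha}$ on $(0,1]$ for some $\alpha\in[0,1]$. Then, for $0\le\eta\le1$,*

$$\inf_{\hat G}\sup_{\mathcal H_n(\eta)}\mathbb E\|\hat G-G_n\|\asymp\sup_{\mathcal H_n(\eta)}\mathbb E\|\tilde G_n-G_n\|\asymp k^{-1/2}+\eta k^{-\alpha/2},$$

*where the infimum extends over all estimates based on the sample, and*

$$\sup_{\mathcal H_n(\eta)}\mathbb E\|G_n^*-G_n\|\asymp k^{-1/2}+\eta k^{-\alpha/2}+\gamma_n.$$

*This remains true if $F(x_0)$ is fixed at any value in $[0,1/2]$.*

**Corollary 3.** *Let $K$ be absolutely continuous, with a derivative of bounded variation. For $a_n\le1/8$ and $k\ge k_0$, both $G_n^*$ and $\tilde G_n$ have mean error at most $Ck^{-1/2}$ for all $H\in\mathcal H$ and all $x_0$. No estimate of $G_n$ has a maximal error of smaller order.*

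*Remark.* Take for $X$ the distance of a covariate from a fixed point of a metric space, and let $x_0=0$. Then $F(x_0)=0$, and (1.1) is the usual weighted $k$-nearest neighbor estimate. Theorem 2 therefore applies in any dimension. Our results concern the mean error and use conditional moment bounds, so they do not contain the almost sure statement of [5]. We do not treat studentized statistics or the ratio form of (1.1).

To our knowledge no rates for this bootstrap were known. Portier [10] proves a functional limit theorem for nearest neighbor measures and leaves resampling open. Bugni, Canay and Kim [3] compare the nearest responses with an i.i.d. sample under smoothness conditions. Lin and Han [9] prove bootstrap consistency for matching estimators. The exponent $1/4$ recalls Singh's result [12] for sample quantiles. Hájek [8] showed that his limit theorem for rank statistics under general alternatives does not extend to discontinuous scores, and the term involving $\eta$ is a quantitative counterpart of that phenomenon.

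Several ideas are borrowed. The minimax view of estimated sampling distributions is due to Beran [1]. Centering at the bootstrap mean is a familiar device, and bagged nearest neighbor weights appear in Steele [13] and Samworth [11]. Lemma 5 adapts the method of typical distributions of weighted sums, see Sudakov [15] and Bobkov, Chistyakov and Götze [2]. Steklov means and derivative bounds for Bernstein polynomials are standard in approximation theory [4].

## 2. Lemmas and Proofs

We write $a:=a_n$, $h:=k^{-1/2}$, $\omega:=\omega(h)$ and $\delta:=\omega/h$, and assume that $a\le1/8$ and that $k$ is large. Positive constants $c,C$ may change from line to line. For Theorem 1 they may also depend on the Lipschitz constant and on $\sup na_n^5$. The total variation of a function $L$ is $v(L)$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

Let $\mathcal W$ be the Wasserstein distance between two laws, that is, the largest difference between the means of a 1-Lipschitz function. By the mean central limit theorem [7], a sum $S$ of independent centered variables, each bounded by $y$ in modulus, satisfies

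$$\mathcal W(S,\|S\|_2\,\mathcal N)\le y.\tag{2.1}$$

For $t\le b$, let $J_t$ be the convolution of $K$ with the triangular density on $[-t,t]$. Then $t^2J_t''$ is the second difference of $K$ with step $t$, and

$$v(J_t)\le v(K),\qquad\int|K-J_t|\le\omega(t),\qquad\|J_t'\|\le v(J_t')\le\omega(t)/t^2.\tag{2.2}$$

Since $J_t(0)\ge c$ and $v(K)<\infty$, we have $ct^2\le\omega(t)\le Ct$. In particular, $ch\le\delta\le C$.

The variables $Z=(F(X)-F(x_0))/a$ are uniform on an interval $I\ni0$ of length $1/a$. We call $(-\infty,0]$ and $(0,\infty)$ the two *sides*. A side is *long* if it contains a part of $I$ of length $4$, and *short* otherwise. Relabel the sample in increasing order of $Z$ by a set $\mathcal J$ of consecutive integers, so that $Z_j>0$ exactly when $j>0$. Given the $X$ sample, the errors $\varepsilon_j:=Y_j-g(Z_j)$ are independent and centered, with variances $\sigma_j^2=\sigma^2(Z_j)$.

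Let $N_j$ be the multiplicity of the $j$th pair in the resample. Put $R_j:=\sum_{0<l\le j}N_l$ for $j>0$ and $R_j:=-\sum_{j<l\le0}N_l$ for $j\le0$. Then

$$m_n=k^{-1}\sum w_jY_j,\qquad m_n^*=k^{-1}\sum W_jY_j,\qquad w_j:=K(j/k),\quad W_j:=N_jK(R_j/k).$$

The first three lemmas treat both samples at once. Let $\zeta_1,\dots,\zeta_n$ be i.i.d. with law $a\lambda$. In the first case, $\lambda$ is Lebesgue measure on $I$ and the $\zeta_i$ are the unordered $Z$'s. In the second case, given the data, $\lambda$ has mass $1/k$ at each $j/k$, $j\in\mathcal J$, and the $\zeta_i$ are the resampled positions. Define

$$\chi(u,z):=1_{\{u\le z\}}-1_{\{u\le0\}},\qquad q(z):=k^{-1}\sum_i\chi(\zeta_i,z),\qquad q_i:=q(\zeta_i),$$

$$T(L,f):=h\sum_iL(q_i)f(\zeta_i)-h^{-1}\int Lf\,d\lambda.$$

A star marks the second case, in which $f(j/k)$ is to be read as $f(Z_j)$. Thus

$$\begin{aligned}k^{1/2}(m_n-\bar m_n)&=T(K,g)+h\sum w_j\varepsilon_j,\\ k^{1/2}(m_n^*-m_n)&=T^*(K,g)+h\sum(W_j-w_j)\varepsilon_j.\end{aligned}\tag{2.3}$$

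Let $d$ be the supremum of $|q(z)-z|$ over the support of $\lambda$ in $[-4,4]$. On each side, $(q(z)-z)/(1-a|z|)$ is a martingale in $|z|$. Doob's inequality therefore gives $\|d\|_p\le C_ph$, and the same for $d^*$ given the data. Hence $\Omega:=\{d\le\frac12,\ d^*\le\frac12\}$ has probability $1-O(h^p)$ for every $p$. In Lemmas 1–3 all moments are bounded by powers of $k$, so the complement of $\Omega$ is negligible by Hölder's inequality.

On $\Omega$, monotonicity of $q$ has two consequences. First, if $|\zeta_i|>3$, the interval between $\zeta_i$ and $q_i$ misses $[-2,2]$. Second, if $|q_i|\le2$ in either sample, the $Z$ value of that observation is within $d+d^*$ of $q_i$.

Break ties and assign consecutive integer ranks $r_i$ to the $\zeta_i$, positive exactly when $\zeta_i>0$. Then $kq_i$ is the largest rank in the tie group of $\zeta_i$. Let $\nu_r$ be the size of the group containing rank $r$, or zero if there is none.

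**Lemma 1.** *Let $L$ have bounded variation and vanish outside $[-2,2]$, and let $p\ge2$. In both cases:*

(i) *$\|\nu_r\|_p\le C_p$, also given the data, and $\|\sum|L(q_i)|\|_p\le C_p(k\int|L|+v(L))$.*

(ii) *If $L$ vanishes on every short side, then $\|\sum L(q_i)-k\int L\|_p\le C_pv(L)$.*

(iii) *On $\Omega$, the oscillations of $L$ between $\zeta_i$ and $q_i$ sum to at most $\nu\,v(L)$, where $\|\nu\|_p\le C_p/h$.*

*Proof.* Ties occur only in the second case. The function $x\mapsto\mathbb P(\operatorname{Bin}(n',x)=r)$ is unimodal with integral at most $1/(n'+1)$, so

$$\sum_{j=0}^{n''}\mathbb P(\operatorname{Bin}(n',j/n'')=r)\le1+n''/(n'+1).\tag{2.4}$$

For $r,l>0$, the event $\nu_r=l$ requires $N_j=l$ and $r-l\le R_{j-1}<r$ for some $j>0$. We have $\mathbb P^*(N_j=l)\le1/l!$. Given $N_j=l$, the variable $R_{j-1}$ is $\operatorname{Bin}(n-l,(j-1)/(n-1))$. Thus (2.4) yields $\mathbb P^*(\nu_r=l)\le l(l+1)/l!$. The same argument works for $r\le0$. Now (i) follows from

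$$\sum_i|L(q_i)|\le\sum_r\nu_r|L(r/k)|,\qquad\Big|\sum_rL(r/k)-k\int L\Big|\le v(L).$$

Replacing each $q_i$ by $r_i/k$ changes $\sum L(q_i)$ by at most $\sum_r\nu_r|L((r+1)/k)-L(r/k)|$. On $\Omega$, every integer $|r|\le2k$ on a long side occurs as a rank. This gives (ii).

On $\Omega$, a point of $[-2,2]$ lies between $\zeta_i$ and $q_i$ only if it is within $d$ of $q_i$. This happens for at most $\nu:=2kd+1+\max_{|r|\le3k}\nu_r$ indices $i$. Integration against the variation measure of $L$ gives (iii). ∎

**Lemma 2.** *Let $h\le t\le b$, $J:=J_t$, $\Lambda:=\omega(t)/t^2$ and $|f|\le1$. Put*

$$\varphi(u):=\int\chi(u,z)J'(z)f(z)\,\lambda(dz),\qquad\ell:=Jf+\varphi,\qquad S:=h\sum_i\Big(\ell(\zeta_i)-a\int\ell\,d\lambda\Big).$$

*In both cases, $|\ell|\le C1_{[-2,2]}$ and $\|T(J,f)-S\|_2\le Ch\Lambda$. If $\tau^2:=\mathbb ES^2$ and $\tau^{*2}:=\mathbb E^*S^{*2}$, then $\tau,\tau^*\le C$ and $\mathbb E|\tau^*-\tau|\le Ch\Lambda$.*

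*Proof.* The bounds on $\ell,\tau,\tau^*$ follow from $\int|J'|\,d\lambda\le v(J)+\Lambda/k\le C$.

In $T(J,f)$, replace $J(q_i)$ by $J(\zeta_i)+J'(\zeta_i)(q_i-\zeta_i)$. By Lemma 1(iii) for $J'$, the error on $\Omega$ is at most $hd\nu\Lambda$, whose $L^2$ norm is $O(h\Lambda)$. The derivative terms add up to

$$h^3\sum_{i,l}\kappa(\zeta_i,\zeta_l),\qquad\kappa(z,u):=J'(z)f(z)(\chi(u,z)-az).$$

The mean of $\kappa$ over $u$ is zero. Its mean over $z$ is $a(\varphi(u)-a\int\varphi\,d\lambda)$. Subtracting the latter accounts for the $\varphi$ part of $S$ and leaves a completely degenerate kernel $\kappa_0$. It satisfies

$$\mathbb E\kappa_0^2(\zeta_1,\zeta_2)\le C\Lambda^2a^2,\qquad|\kappa_0(z,z)|\le C\Lambda1_{\{|z|\le2\}}+Ca^2.$$

Hence its off-diagonal and diagonal sums both have $L^2$ norm $O(k\Lambda)$. This proves the bound for $T(J,f)-S$.

Next, $\tau^{*2}=\min_yk^{-1}\sum_j(\ell^*(j/k)-y)^2$. Define $\tilde\tau$ in the same way from the numbers $\ell(Z_j)$. On $\Omega$,

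$$|\ell^*(j/k)-\ell(Z_j)|\le1_{\{|j|\le3k\}}\Big(\Lambda d+\frac{\Lambda\nu}k+\sup_u\Big|k^{-1}\sum_l\chi(u,Z_l)J'(Z_l)f(Z_l)-\varphi(u)\Big|\Big).$$

By symmetrization and Lévy's inequality, the supremum has mean at most $Ck^{-1}\mathbb E(\sum J'(Z_l)^2)^{1/2}\le Ch\Lambda$. The triangle inequality gives $\mathbb E|\tau^*-\tilde\tau|\le Ch\Lambda$.

Finally, with $\ell_0:=\ell-\mathbb E\ell(Z)$,

$$\tilde\tau^2=k^{-1}\sum\ell_0^2(Z_j)-a^{-1}\Big(n^{-1}\sum\ell_0(Z_j)\Big)^2.$$

The first term has mean $\tau^2$ and variance at most $C\tau^2/k$. The second has mean $\tau^2/n$. If $\tau>0$, it follows that $\mathbb E|\tilde\tau-\tau|\le\mathbb E|\tilde\tau^2-\tau^2|/\tau\le Ch$. If $\tau=0$, then $\tilde\tau=0$. ∎

We treat the two theorems together. In the setting of Theorem 2(i) we may assume $\eta\le2M^{1/4}$, and we put $\theta:=\eta$, $\rho:=h+\eta\delta$. In the setting of Theorem 1 we put $\theta:=C_1h^{1/2}$, $\rho:=h$, with $C_1$ large. In both settings $\theta\omega^{1/2}\le C\rho$. Write

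$$T:=T(K,g),\qquad T^*:=T^*(K,g),\qquad U:=T^*-\mathbb E^*T^*,\qquad\varsigma^2:=\mathbb E^*U^2.$$

**Lemma 3.** *There is a nonrandom $\tau\le C$ such that, with $\mathcal W^*$ computed under $\mathbb P^*$,*

$$\mathcal W(T,\theta\tau\mathcal N)+\mathbb E\,\mathcal W^*(U,\theta\tau\mathcal N)+\mathbb E|\mathbb E^*T^*|+\omega^{1/2}\mathbb E\varsigma\le C\rho.$$

*Proof.* Write $g=g_0+\theta f+g_1$ almost everywhere. Here $g_0$ is constant on each side, bounded by $C$, and zero on a short side. Moreover $|f|\le1$, and $g_1$ is bounded and vanishes on $(-4,4)$. In the setting of Theorem 1 we have $a\le Ch^{1/2}$, and for large $n$ each side is long or carries no mass. There we may take $f$ to be 1-Lipschitz and zero on a short side.

In both samples, $T(K,g_1)=0$ on $\Omega$. Also $g_0(\zeta_i)=g_0(q_i)$, so Lemma 1(ii) for $Kg_0$ gives $\|T(K,g_0)\|_2\le Ch$.

Lemma 1(i) and (2.2) give $\|T(K-J_h,f)\|_2\le C\delta$. With Lemma 2 for $t=h$ we obtain, for any $|f|\le1$,

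$$\|T(K,f)-S\|_2\le C\delta.\tag{2.5}$$

In the Lipschitz setting take $t=h^{1/2}$ instead, so that $h\Lambda\le Ch^{1/2}$, and put $L:=K-J_t$. In the sums over the original and the resampled observations, replace the argument of $f$ by $q_i$. On $\Omega$ this costs at most $h(d+d^*)\sum|L(q_i)|$, whose $L^2$ norm is $O(h^{1/2})$. Lemma 1(ii) for $Lf$ now shows that $T(L,f)$ and $T^*(L,f)$ are $O(h^{1/2})$ in $L^2$. So (2.5) holds with $h^{1/2}$ in place of $\delta$.

In both settings, therefore, $\|T-\theta S\|_2+\|T^*-\theta S^*\|_2\le C\rho$. The assertion follows from (2.1), Lemma 2 and $\mathbb E^*S^*=0$. ∎

The next two lemmas deal with the errors $\varepsilon_j$. In them the $X$ sample is fixed and norms refer to $\mathbb P^*$. Let $V_j:=h(W_j-\mathbb E^*W_j)$, let $\Sigma$ be the covariance matrix of $V=(V_j)$, and let $V'$ come from an independent resample. Put $s^2:=k^{-1}\sum\sigma_j^2w_j^2$, so that $c\le s\le C$.

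**Lemma 4.** *Let $D_j:=W_j-w_jN_j$. For all $p,r\ge2$:*

(i) *$\sum\mathbb E^*D_j^2\le Ck\omega$. The operator norm of $\Sigma$ is at most $C\omega$, and $\sum_{j,l}\Sigma_{jl}^2\le Ch^2$.*

(ii) *$\|\sum|V_j|^r\|_p\le C_{p,r}h^{r-2}$ and $\|\sum\sigma_j^2V_j^2-s^2\|_2\le Ch$.*

(iii) *There is an event $\mathcal E$ of probability $1-O(h^p)$ on which all $|V_j|,|V_j'|\le h^{3/4}$, and each of $V$, $V'$, $V-V'$ has at least $ck$ coordinates with modulus in $[ch,Ch]$.*

*Proof.* We have

$$|K(R_j/k)-w_j|\le\sum_{|l|\le k+1}|w_{l+1}-w_l|\,1_{\{|R_j-j|\ge|l-j|\}}.$$

With $x=|l-j|$, Bernstein's inequality bounds the probability of the last event by $2\exp(-cx^2/(k+x))$. Minkowski's inequality gives $\sum_j\|K(R_j/k)-w_j\|_p\le C_p/h$. Since the $N_j$ have bounded moments,

$$\sum_j\|D_j\|_p\le C_p/h,\qquad\max_j\|D_j\|_p\le C_p.\tag{2.6}$$

Now split $K=J_h+L$. By the same argument, the norms $\|J_h(R_j/k)-J_h(j/k)\|_4$ sum to $O(1/h)$. Each is $O(\delta)$, by (2.2) if $|j|\le4k$ and by Bernstein's inequality otherwise. Their squares thus sum to $O(\delta/h)=O(k\omega)$. Moreover,

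$$\mathbb E^*\sum_jN_j^2\{L^2(R_j/k)+L^2(j/k)\}\le C\sum_l(1+\mathbb E^*\nu_l^2)|L(l/k)|\le Ck\omega.$$

This proves the first claim in (i). The other two follow because $\Sigma\le2h^2\operatorname{diag}(w_j^2)+2h^2\operatorname{Cov}^*(D)$ as quadratic forms, and the last matrix has trace $O(\omega)$.

The first bound in (ii) follows from (2.6) and Minkowski's inequality. So does the fact that $\sum\sigma_j^2V_j^2$ is within $O(h)$, in $L^2$, of $k^{-1}\sum\sigma_j^2w_j^2(N_j-1)^2$. The $N_j$ are distributed as i.i.d. Poisson(1) variables conditioned to sum to $n$. Since $2k+1\le n/2$, Stirling's formula shows that $(N_j)_{|j|\le k}$ has density at most $C$ with respect to the unconditioned law. Under that law the last sum has mean $s^2$ and variance $O(h^2)$. This proves (ii).

The same domination and Hoeffding's inequality show that, except with probability $Ce^{-ck}$, at least $ck$ indices $|j|\le bk$ have $N_j=0$ and $N_j'=1$. For these, $V_j=-h\mathbb E^*W_j$ and $V_j-V_j'=-hK(R_j'/k)$. By (1.2), the first has modulus in $[ch,Ch]$, and so has the second unless the second resample has $d^*>b$. The roles of $V$ and $V'$ can be interchanged. The bound on the maxima follows from (ii) with large $r$. ∎

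Note that $\tilde G_n$ is the $\mathbb P^*$ d.f. of $\sum V_jY_j=U+\sum V_j\varepsilon_j$. The perturbation of the ranks may contribute a term of size $h^{1/2}$ to the last sum. The following lemma shows that, after centering, its effect on the d.f. is much smaller.

**Lemma 5.** *Let $\Gamma$ be the $\mathbb P^*$ d.f. of $U+s\mathcal N$, and let $\mathbb E_Y$ denote expectation given the $X$ sample. Then*

$$\mathbb E_Y\|\tilde G_n-\Gamma\|\le C\rho',\qquad\rho':=h+\omega^{1/2}\varsigma.$$

*Proof.* Let $\phi$ and $\phi_0$ be the characteristic functions of $\tilde G_n$ and $\Gamma$. Since $\Gamma$ has density at most $C$, Esseen's smoothing inequality [6, XVI.3] gives

$$\|\tilde G_n-\Gamma\|\le C\int_0^{c/h}|\phi(t)-\phi_0(t)|\frac{dt}t+Ch.\tag{2.7}$$

For fixed $t$ put $u(x):=\mathbb E_Y\exp(it\sum x_jY_j)$. As $V$ is independent of the $Y_j$,

$$\mathbb E_Y\phi(t)=\mathbb E^*u(V),\qquad\mathbb E_Y|\phi(t)|^2=\mathbb E^*u(V-V').$$

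With $\mu_j:=\mathbb E_Y\varepsilon_j^3$, the moment conditions give, uniformly for $|y|\le c$,

$$\ln\mathbb E_Ye^{iy\varepsilon_j}=-\sigma_j^2y^2/2-i\mu_jy^3/6+O(y^4).\tag{2.8}$$

Hence $|u(V)|$, $|u(V')|$ and $|u(V-V')|$ are at most $e^{-ct^2}$ on $\mathcal E$, for $t\le c/h$. In particular $\mathbb E_Y|\phi(t)|\le e^{-ct^2}+Ch^2$, so the range $t\ge h^{-1/2}$ contributes $O(h)$ to the mean of (2.7). So does the range $t\le h$, because $\mathbb E_Y|\phi(t)-\phi_0(t)|\le Ct$.

Let $h\le t\le h^{-1/2}$, and write $e(t):=te^{-ct^2}$, with varying $c$. On $\mathcal E$, (2.8) applies to all coordinates. Lemma 4(ii) yields

$$\|u(V)-e^{itU-s^2t^2/2}\|_2\le Che(t)+Ch^4.\tag{2.9}$$

This bounds $|\mathbb E_Y\phi(t)-\phi_0(t)|$. It remains to bound the variance of $\phi(t)$, which equals $\mathbb E^*[u(V-V')-u(V)\overline{u(V')}]$.

On $\mathcal E$ we have $u(V-V')=u(V)\overline{u(V')}e^Q$, where $|Q-Q_0|\le Ct^4\sum(V_j^4+V_j'^4)$ and

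$$Q_0:=t^2\sum\sigma_j^2V_jV_j'+\frac{it^3}2\sum\mu_j(V_j^2V_j'-V_jV_j'^2).$$

The second moment of $\sum\sigma_j^2V_jV_j'$ is $\sum_{j,l}\sigma_j^2\sigma_l^2\Sigma_{jl}^2$. Lemma 4 thus gives $\|Q_0\|_2\le Ch(t^2+t^3)$. Using $|e^Q-1-Q|\le|Q|^2\max(1,|e^Q|)$, we find that the variance is

$$\mathbb E^*[u(V)\overline{u(V')}Q_0]+O(h^2e^2(t)+h^4).$$

By independence, the first term is at most $C(t^2|x|^2+t^3|x||y|)$ in modulus. Here $x_j:=\mathbb E^*[V_ju(V)]$, $y_j:=\mathbb E^*[V_j^2u(V)]$, and $|\cdot|$ is the Euclidean norm. We have $|y|\le\mathbb E^*(\sum V_j^4)^{1/2}\le Ch$.

Since $V$ is centered, a constant may be subtracted from $u(V)$ in $x_j$. Lemma 4(i) and (2.9) then give

$$|x|\le C\omega^{1/2}\|u(V)-e^{-s^2t^2/2}\|_2\le C\rho'e(t)+Ch^4.$$

Altogether $\mathbb E_Y|\phi(t)-\phi_0(t)|\le C\rho'e(t)+Ch^{3/2}$ in this range. Insert this into (2.7). ∎

Now put

$$\bar s^2:=\int_IK^2(z)\sigma^2(z)\,dz,\qquad s_0^2:=\bar s^2+\theta^2\tau^2,\qquad B:=h\sum(\mathbb E^*W_j-w_j)\varepsilon_j.$$

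Both $\bar s$ and $s_0$ are nonrandom and lie in $[c,C]$.

**Lemma 6.** *We have $\gamma_n\le C\omega^{1/2}$ and*

$$\|G_n-\Phi_{s_0}\|+\mathbb E\|\tilde G_n-\Phi_{s_0}\|+\mathbb E\|G_n^*-\Phi_{s_0}(\cdot-B)\|\le C\rho.\tag{2.10}$$

*Uniformly in $y\in\mathbb R$,*

$$\mathbb E\|\Phi_{s_0}(\cdot-B)-\Phi_{s_0}(\cdot-y)\|+h\asymp\min(1,\gamma_n+|y|)+h.\tag{2.11}$$

*Proof.* By Lemma 1(iii), $s^2$ is within $O(h)$, in $L^1$, of $k^{-1}\sum K^2(Z_j)\sigma^2(Z_j)$. This sum has mean $\bar s^2$ and variance $O(h^2)$. Therefore $\mathbb E\|\Phi_s-\Phi_{\bar s}\|\le C\mathbb E|s^2-\bar s^2|\le Ch$. Applying the Berry–Esseen theorem to (2.3), given the $X$ sample, we get

$$\sup_z|G_n(z)-\mathbb E\Phi_{\bar s}(z-T)|\le Ch.\tag{2.12}$$

Similarly, Lemmas 3 and 5 give $\mathbb E\sup_z|\tilde G_n(z)-\mathbb E^*\Phi_{\bar s}(z-U)|\le C\rho$. As $\Phi_{\bar s}$ is Lipschitz, Lemma 3 now bounds the first two terms of (2.10). For the third, use $G_n^*=\tilde G_n(\cdot-B-\mathbb E^*T^*)$.

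Let $\hat\gamma^2:=k^{-1}\sum(\mathbb E^*W_j-w_j)^2$. Lemma 4(i) gives $\hat\gamma^2\le C\omega$. For $j>0$ we have $\mathbb E^*W_j=\bar K_n(j/k)$. For $j\le0$ we have $\mathbb E^*W_j=\mathbb EK(\operatorname{Bin}(n-1,|j|/n)/k)$. By (2.4), the latter numbers differ from $\bar K_n(|j|/k)$ by at most $2v(K)$ in total. Indices $|j|>2k$ contribute an exponentially small amount to $\hat\gamma$, and $\mathcal J$ contains all $1\le|j|\le2k$ on at least one side. Hence

$$\gamma_n-Ch\le\hat\gamma\le\sqrt2\,\gamma_n+Ch.$$

Finally, the norm in (2.11) equals

$$2\Phi\big(|B-y|/(2s_0)\big)-1\asymp\min(1,|B-y|).\tag{2.13}$$

We have $\mathbb E_Y(B-y)^2\asymp\hat\gamma^2+y^2$ and $\mathbb E_Y(B-y)^4\le C(\hat\gamma^2+y^2)^2$. The Cauchy–Schwarz and Paley–Zygmund inequalities give (2.11). ∎

The last lemma prepares the minimax lower bound.

**Lemma 7.** *Let $\omega(t)\asymp t^{1+\alpha}$ with $\alpha<1$, and put $\Delta:=\bar K_n-K$. Then for some $0<t\le h$,*

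$$\int_{2b}^2|\Delta(z+t)-\Delta(z)|\,dz\ge c\omega.$$

*Proof.* We first show that

$$\int_{2b}^2|\bar K_n''|\le Ck\omega.\tag{2.14}$$

Write $\bar K_n=\sum_rK((r+1)/k)p_r$ with $p_r(z):=\mathbb P(\operatorname{Bin}(n-1,az)=r)$, and split $K=J_h+L$. The second derivative of the $J_h$ part is

$$a^2(n-1)(n-2)\sum_r\big\{J_h(\tfrac{r+3}k)-2J_h(\tfrac{r+2}k)+J_h(\tfrac{r+1}k)\big\}\,\mathbb P(\operatorname{Bin}(n-3,az)=r).$$

Each of these probabilities has integral $1/(a(n-2))$ over $[0,1/a]$. The second differences sum in modulus to at most $v(J_h')/k$. So this part contributes at most $v(J_h')\le k\omega$.

For the $L$ part, note that $p_r'$ is $a(n-1)$ times a difference of adjacent $\operatorname{Bin}(n-2,az)$ probabilities. For $z\in[2b,2]$, Fourier inversion bounds this difference by $\int|x|e^{-ckx^2}dx\le C/k$. Thus $|p_r'|\le C$ there. Since $p_r''$ changes sign at most twice, $\int_{2b}^2|p_r''|\le C$. As $\sum_r|L(r/k)|\le Ck\omega$, (2.14) follows.

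By (1.2), the second difference of $K$ with step $t$ has $L^1$ norm $O(t^2)$ on $[0,3b]$. On $[3b,3/2]$ write $K=\bar K_n-\Delta$ and use (2.14). By symmetry we obtain, for $0<\epsilon\le1$,

$$c\epsilon^{1+\alpha}\omega\le\omega(\epsilon h)\le C\epsilon^2\omega+4\sup_{t\le\epsilon h}\int_{2b}^2|\Delta(z+t)-\Delta(z)|\,dz.$$

It suffices to fix $\epsilon$ small enough. ∎

*Proof of Theorem 1.* The claims about $\tilde G_n$ and $G_n^*$ follow from Lemma 6 with $\rho=h$ and $y=0$.

On $\{d\le\frac12\}$, all $g(Z_j)$ with $|j|\le k$ lie within $\theta$ of one constant. Expanding the squares in $\hat s_n^2$ gives there $\mathbb E_Y|\hat s_n^2-s^2|\le C(h+\theta^2)\le Ch$. Also $\mathbb E|s^2-s_0^2|\le C(h+\theta^2)\le Ch$. Since $\|\Phi_{\hat s_n}-\Phi_{s_0}\|\le C|\hat s_n^2-s_0^2|$, the remaining claim follows from (2.10). ∎

*Proof of Theorem 2.* Part (i) follows from Lemma 6 with $y=0$. For (ii), fix $F(x_0)\le1/2$, so that $[0,4]\subset I$, and denote the minimax risk by $r_n$. We show that

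$$r_n\ge c(h+\eta\delta).\tag{2.15}$$

We use Le Cam's two point bound [16, Theorem 2.2] in the following form. If two members of $\mathcal H_n(\eta)$ have $\chi^2$ divergence at most $C/n$, then their d.f.s $G_n$ are within $Cr_n$ of each other.

Let $X=x_0+\xi$ with $\xi$ uniform on $I$. Compare the model $Y=\mathcal N$ with the model in which the variance of $Y$ is raised to $1+h$ on $\{|\xi|\le4\}$. The divergence is at most $Cah^2=C/n$. On $\{d\le\frac12\}$ the two conditional d.f.s of the statistic are $\Phi_s$ and $\Phi_{s\sqrt{1+h}}$. At $z=1$ the first exceeds the second by at least $ch$. Hence $r_n\ge ch$, which is (2.15) if $\alpha=1$.

Now let $\alpha<1$. Take $t$ from Lemma 7, and let $f$ be the sign of $\Delta(\cdot+t)-\Delta$ on $[2b,2]$ and zero elsewhere. In the first model, $\xi$ is uniform on $I$ and $Y=\frac\eta2f(\xi)+\mathcal N$. In the second, $Y$ has the same conditional law, but the density of $\xi$ is multiplied by $1+t/b$ on $(0,b)$ and by $1-t$ on $(3,4)$. The divergence is at most $Cat^2\le C/n$.

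In the second model $Z=\xi+t$ for $\xi\in[b,3]$. Thus $g=\frac\eta2f$ in the first model and $g=\frac\eta2f(\cdot-t)$ in the second, and both belong to $\mathcal H_n(\eta)$. Conditioning on one observation gives $\mathbb ET=h^{-1}\int g\Delta$. By Lemma 7, the two values of $\mathbb ET$ differ by at least $c\eta\delta$.

To pass from means to d.f.s, let $\psi(x):=\max(-A,\min(x,A))$ with $A\ge1$. In either model, (2.5) provides a linear statistic $S$ with $\|T-\frac\eta2S\|_2\le C\eta\delta$. Put $\Xi:=T+\bar s\mathcal N$ and $\Xi_0:=\frac\eta2S+\bar s\mathcal N$. Since $\psi$ is odd and 1-Lipschitz, (2.1) gives $|\mathbb E\psi(\Xi_0)|\le Ch$. Moreover,

$$|\psi(\Xi)-\psi(\Xi_0)-(\Xi-\Xi_0)|\le|\Xi-\Xi_0|\,1_{\{\max(|\Xi|,|\Xi_0|)>A\}}.$$

The Cauchy–Schwarz and Chebyshev inequalities therefore yield $|\mathbb E\psi(\Xi)-\mathbb ET|\le Ch+C\eta\delta/A$.

By (2.12) and the two point bound, the two values of $\mathbb E\psi(\Xi)$ differ by at most $CA(r_n+h)\le CAr_n$. Consequently

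$$c\eta\delta\le CAr_n+C\eta\delta/A.$$

A large fixed $A$ gives (2.15).

Since $\delta\asymp k^{-\alpha/2}$, (i) and (2.15) prove the first display in (ii). The maximal risk of $G_n^*$ is at least $r_n$. It is also at least $c\gamma_n-Ch$, by (i) for a member of $\mathcal H_n(0)$. With the upper bound in (i), this proves the second display. ∎

*Proof of Corollary 1.* If $(|j|-k)/\sqrt k\to x$, the central limit theorem and $a\to0$ give $|\mathbb E^*W_j-w_j|\to\frac12\Phi(-|x|)$. The same holds for $|\bar K_n(|j|/k)-w_j|$. Bernstein's inequality supplies an integrable majorant, so

$$\gamma_n^2\sim\frac h4\int\Phi^2(-|x|)\,dx=\frac h4\cdot\frac{\sqrt2-1}{\sqrt\pi}.$$

Theorem 1 gives the first claim.

Suppose that the conditional variance is continuous, with value $\sigma_*^2$ at $F(x_0)$. Then each long side contributes asymptotically $\sigma_*^2\gamma_n^2$ to $\mathbb E_YB^2$, in probability, and $\sigma_*^2/4$ to $s_0^2$. The coefficients in $B$ are $O(h)=o(\gamma_n)$. By Lyapunov's theorem, $h^{-1/2}B/s_0$ is asymptotically normal with mean zero and variance $(\sqrt2-1)/\sqrt\pi$. Now apply (2.10) and the equality in (2.13). ∎

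*Proof of Corollary 2.* We have $G_n^0=G_n(\cdot-y)$ with $y=k^{1/2}(\bar m_n-m(x_0))$. Taylor's formula gives $|y|\asymp(na_n^5)^{1/2}$. Both estimates follow from Lemma 6. The two terms of the first are balanced at $a_n\asymp n^{-3/11}$. ∎

*Proof of Corollary 3.* Here $\omega(t)\asymp t^2$, so $\delta\le Ch$ and, by Lemma 6, $\gamma_n\le Ch$. Since $\mathcal H=\mathcal H_n(2M^{1/4})$ for every $x_0$, Theorem 2 gives both claims. ∎

## 3. Some Examples

Consider the kernels proportional to $(1-u^2)^\beta1_{[-1,1]}(u)$, $\beta\ge0$. The values $\beta=0,1,2$ give the uniform, Epanechnikov and biweight kernels. For $\beta\ge1$, Corollary 3 applies. For $0\le\beta<1$ we claim that

$$\omega(t)\asymp t^{1+\beta},\qquad\gamma_n\asymp k^{-(2\beta+1)/4}.\tag{3.1}$$

Let $0\le u\le2$ and $x:=|1-u|$. We have $K(u+y)\le C(x+|y|)^\beta$. Combined with Taylor's formula for $|y|\le x/2$, this gives, for $x>0$ and all $y$,

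$$|K(u+y)-K(u)-K'(u)y|\le Cx^{\beta-2}y^2.$$

Hence the second difference of $K$ at $u$ with step $t$ is $O(t^2(t+x)^{\beta-2})$. The variable $y=(1+\operatorname{Bin}(n-1,au))/k-u$ satisfies $|\mathbb Ey|+\mathbb Ey^2\le Ch^2$. Likewise, therefore, $|\bar K_n(u)-K(u)|\le Ch^2(h+x)^{\beta-2}$. Integration and summation give the upper bounds in (3.1).

For the lower bounds, note that the second difference is at least $ct^\beta$ on $(1,1+t/2)$. On $(1,1+h)$ we have $K=0$, while $\bar K_n\ge ch^\beta$ by the central limit theorem. This proves (3.1). Table I collects the resulting rates.

**TABLE I**

| Exponent | Error of $G_n^*$ (Theorem 1) | Error of $\tilde G_n$ (Theorem 1) | Minimax rate over $\mathcal H_n(\eta)$, $\eta\le1$ |
|---|---|---|---|
| $\beta=0$ | $\asymp k^{-1/4}$ | $O(k^{-1/2})$ | $k^{-1/2}+\eta$ |
| $0<\beta<1/2$ | $\asymp k^{-(2\beta+1)/4}$ | $O(k^{-1/2})$ | $k^{-1/2}+\eta k^{-\beta/2}$ |
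| $1/2\le\beta<1$ | $O(k^{-1/2})$ | $O(k^{-1/2})$ | $k^{-1/2}+\eta k^{-\beta/2}$ |
| $\beta\ge1$ | $O(k^{-1/2})$ | $O(k^{-1/2})$ | $k^{-1/2}$ |

Within this family, Efron's bootstrap attains the minimax rate for all $\eta\in[0,1]$ if and only if $\beta\ge1/2$. The centered bootstrap attains it for every $\beta$. For the uniform kernel and fixed $\eta>0$, no method estimates $G_n$ consistently uniformly over $\mathcal H_n(\eta)$.
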